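# A short proof of identifiability for the Normal-Block model with unknown clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normal-Block model of Tous and Chiquet groups the variables of a Gaussian vector into hidden clusters and describes the dependencies between these clusters by a network. Its identifiability was established by applying the Yakowitz–Spragins theorem to a mixture indexed by all clusterings, then reconciling one label permutation per variable. A shorter, self-contained proof is given here. The moments of a single complex linear combination of two variables determine a finite set of weighted points in the plane. Read from left to right, these points have the entries of the latent covariance matrix as their heights, up to a known factor, and their weights give the cluster proportions. The only tools are the moments of a univariate Gaussian and the Vandermonde determinant. Two of the five original hypotheses are replaced by the requirement that there be at least two variables. The zero-inflated model is also covered.

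## 1. Introduction

Association networks are difficult to estimate and to interpret when they involve many variables. One remedy is to attach each variable to one of a few latent Gaussian factors and to study the network between the factors. This network is meaningful only if the distribution of the data determines it, that is, if the model is identifiable.

When the partition of the variables is a fixed parameter, identifiability is a question about one covariance matrix (Bunea et al., 2016). In the Normal-Block model of Tous and Chiquet (2025), the partition of the $p$ variables into $q$ clusters is random, so an observation follows a mixture of $q^p$ Gaussian distributions. Their Proposition 2.3 shows that this model is identifiable up to label permutation under five hypotheses. Their proof, the only earlier one we know of, identifies the mixture components through the theorem of Yakowitz and Spragins (1968). It then works out which component belongs to which clustering.

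Other block models have been treated in the same two stages. Allman et al. (2011, Theorem 12) identify a weighted stochastic block model from the edges between three nodes, and Fang et al. (2026) identify a Gaussian latent block model from pairs of cells. Both start from the identifiability of finite mixtures and then match labels. We borrow from this line of work the idea of looking at a small marginal.

Moments offer another route. The recovery of a finitely supported measure from its moments goes back to Prony; see Lindsay (1989) for its use in mixtures. The moments of a mixture of centred Gaussians are sums of powers of quadratic forms (see Taveira Blomenhofer et al., 2023). Three further devices used below also have precedents. Teicher (1963) orders Gaussian components by variance, Kalai et al. (2010) match components by projecting on nearby directions, and Fan and Li (2023) treat two coordinates as one complex number in a moment problem.

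Here, we combine these devices so that the matching stage disappears. We add to one variable a small *imaginary* multiple of another. The cluster variances then appear in real parts, where they fix the labels, and the covariances appear in imaginary parts, where they can be read off. No theorem on mixtures is invoked, and none of the works above is used in the proof.

Section 2 recalls the model, states the result and compares the two proofs. Section 3 deals with zero-inflated data, and Section 4 discusses the remaining hypotheses. The proofs are in Appendix A.

**Notations.** We write $\sigma_{kl}$ for the entries of $\Sigma$, $\mathrm{i}$ for the imaginary unit and $\delta_v$ for the unit mass at $v\in\mathbb C$. We set $(2m-1)!!=1\cdot3\cdots(2m-1)$, with value $1$ at $m=0$. Primed quantities refer to a second parameter $\theta'$.

## 2. The model and its identifiability

### 2.1. The Normal-Block model

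The observations are $Y_1,\dots,Y_n\in\mathbb R^p$, with known covariates $X_1,\dots,X_n\in\mathbb R^d$. They form the rows of matrices $Y$ and $X$. The cluster labels $g_1,\dots,g_p\in\{1,\dots,q\}$ of the variables are unobserved and independent, with $\mathbb P(g_j=k)=\alpha_k$. Let $C$ be the $p\times q$ matrix with entries $C_{jk}=1_{\{g_j=k\}}$. The model is

$$
W_i\sim\mathcal N(0,\Sigma),\qquad Y_i\mid W_i,C\ \sim\ \mathcal N(CW_i+B^\top X_i,\ D),
$$

where the $W_i$ are independent of $C$, the matrix $\Sigma$ is positive definite, and $D$ is diagonal with positive diagonal entries. The parameter is $\theta=(B,\Sigma,D,\alpha)$, and the network is given by $\Omega=\Sigma^{-1}$.

Fix $i$ and let $R=(R_1,\dots,R_p)^\top=Y_i-B^\top X_i$ be the residual. Given $C$, it is a centred Gaussian vector with

$$
\operatorname{Cov}(R_j,R_h\mid C)=\sigma_{g_jg_h}+D_{jj}\,1_{\{j=h\}}. \tag{1}
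$$

Applying one permutation to the entries of $\alpha$ and to the rows and columns of $\Sigma$ leaves the law of the data unchanged. Identifiability is therefore meant up to label permutation.

### 2.2. Identifiability

Tous and Chiquet (2025, Proposition 2.3) prove identifiability under the following hypotheses.

- **(H1)** $p>q$.
- **(H2)** $X$ has rank $d$.
- **(H3)** $\alpha_k>0$ for every $k$.
- **(H4)** $\sigma_{11},\dots,\sigma_{qq}$ are pairwise distinct.
- **(H5)** $\sigma_{kl}\neq\sigma_{rr}$ for all $k\ne l$ and all $r$.

Since (H1) implies $p\ge2$, their result is contained in the following one.

**Proposition 2.1.** *Assume $p\ge2$ and (H2), and let $\theta$ and $\theta'$ satisfy (H3) and (H4). If each $Y_i$ has the same law under $\theta$ and $\theta'$, then $\theta=\theta'$ up to label permutation.*

**Corollary 2.2.** *The conclusion still holds if only $\theta$ is assumed to satisfy (H3) and (H4), and $\theta'$ is any parameter with $q$ clusters.*

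The proposition is proved in Appendix A.1 and the corollary in Appendix A.2.

**Remark.** A small example shows the mechanism. Take $p=q=2$, $D=I_2$ and $\Sigma=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, so that (H1) and (H5) both fail. The moments of $R_1+\frac{\mathrm i}{2}R_2$ determine four weighted points:

| labels $(k,l)$ of the two variables | $(1,2)$ | $(1,1)$ | $(2,2)$ | $(2,1)$ |
|---|---|---|---|---|
| point | $\frac54+\mathrm i$ | $\frac32+\mathrm i$ | $\frac94+2\mathrm i$ | $\frac52+\mathrm i$ |
| weight | $\alpha_1\alpha_2$ | $\alpha_1^2$ | $\alpha_2^2$ | $\alpha_2\alpha_1$ |

The rank of a point from left to right gives its labels $(k,l)$, and its imaginary part is $\sigma_{kl}$.

### 2.3. Comparison with the original proof

Before any entry of $\Sigma$ is recovered, the proof of Tous and Chiquet (2025, Appendix A.2) takes three steps.

1. It applies the Yakowitz–Spragins theorem to a mixture of $q^p$ Gaussian distributions in dimension $p$.
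2. From the resulting bijection between components, it builds a label permutation $s_j$ for each variable $j$.
3. It shows that all the $s_j$ coincide, by a contradiction that combines the pigeonhole principle, (H1) and (H5).

In Appendix A.1, the first step is replaced by a Vandermonde system. The other two have no counterpart, because the $q^2$ points come in an order that is known in advance. This is also why (H1) and (H5) are no longer needed.

## 3. Extension to zero-inflated Gaussian data

In the zero-inflated model of Tous and Chiquet (2025, Section 4), one observes $Y^*_{ij}=(1-Z_{ij})Y_{ij}$. The $Z_{ij}$ are Bernoulli variables with parameters $\kappa_j$, independent of each other and of $Y$. Identifiability carries over to this model.

**Proposition 3.1.** *Assume $p\ge2$, (H2)–(H4), and $\kappa_j<1$ for every $j$. Then the laws of $Y_1^*,\dots,Y_n^*$ determine $\kappa$, and they determine $\theta$ up to label permutation.*

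The proof is in Appendix A.3.

## 4. Discussion

Two variables suffice to identify the whole network, whatever the number of clusters. Finitely many moments also suffice. Besides means and variances, the proof uses only the joint moments of $(R_1,R_2)$ of order at most $4q^2-2$, since its Vandermonde system has at most $2q^2$ unknowns. Like the original result, this concerns laws averaged over the random clustering. It is not an estimation method, because a data set contains only one draw of $C$.

None of the hypotheses of Proposition 2.1 can simply be deleted.

- If $p=1$, then $(\Sigma+tI_q,\ D_{11}-t)$ gives the same law for all $0\le t<D_{11}$.
- Without (H2), a nonzero vector of $\ker X$ can be added to a column of $B$.
- If $\alpha_k=0$, then $\sigma_{kk}$ can be increased freely.
- Without (H4), take $p=2$ and $\Sigma=I_3$. The law depends on $\alpha$ only through $\mathbb P(g_1=g_2)=\sum_k\alpha_k^2$, which equals $\frac38$ for both $(\frac12,\frac14,\frac14)$ and $(\frac16,\frac5{12},\frac5{12})$.

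The last obstruction is the one met in affiliation models (Allman et al., 2011, Proposition 9). It has $p<q$, and we do not address whether (H4) can be removed when $p>q$.

## Appendix A. Proofs of identifiability

### A.1. Unobserved clusters model

*Proof of Proposition 2.1.* Since $XB=\mathbb E\,Y=XB'$, (H2) gives $B=B'$. The residual $R$ thus has the same law under $\theta$ and $\theta'$. By (H4), we may label the clusters of each parameter so that $\sigma_{11}<\dots<\sigma_{qq}$ and $\sigma'_{11}<\dots<\sigma'_{qq}$. We show that then $\theta=\theta'$.

**Moments.** Let $c$ be real. Given $g_1=k$ and $g_2=l$, equation (1) shows that $R_1+cR_2$ is a centred Gaussian variable with variance

$$
v_{kl}(c)=(D_{11}+\sigma_{kk})+c^2(D_{22}+\sigma_{ll})+2c\,\sigma_{kl}.
$$

Hence, for every integer $m\ge0$,

$$
\mathbb E\,(R_1+cR_2)^{2m}=(2m-1)!!\,\sum_{k,l}\alpha_k\alpha_l\,v_{kl}(c)^m. \tag{2}
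$$

Both sides are polynomials in $c$, so (2) holds for every complex $c$. It follows that

$$
\sum_{k,l}\alpha_k\alpha_l\,\delta_{v_{kl}(c)}=\sum_{k,l}\alpha'_k\alpha'_l\,\delta_{v'_{kl}(c)}\qquad\text{for all }c\in\mathbb C. \tag{3}
$$

Indeed, write the difference of the two sides as $\sum_{a=1}^N w_a\delta_{x_a}$ with distinct $x_a\in\mathbb C$. By (2), $\sum_a w_ax_a^m=0$ for $m=0,\dots,N-1$, and this Vandermonde system forces $w=0$.

**Ordering.** Take $c=\mathrm i\varepsilon$ with $\varepsilon>0$, so that

$$
v_{kl}(\mathrm i\varepsilon)=(D_{11}-\varepsilon^2D_{22})+(\sigma_{kk}-\varepsilon^2\sigma_{ll})+2\mathrm i\varepsilon\,\sigma_{kl}.
$$

Choose $\varepsilon$ so small that $\varepsilon^2(\sigma_{qq}-\sigma_{11})<\sigma_{k+1,k+1}-\sigma_{kk}$ for all $k<q$, and likewise for $\Sigma'$. For both parameters, the real part then increases strictly as $(k,l)$ runs through

$$
(1,q),\dots,(1,1),\ \ (2,q),\dots,(2,1),\ \ \dots,\ \ (q,q),\dots,(q,1).
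$$

By (H3), each side of (3) therefore has exactly $q^2$ atoms, indexed from left to right by this same list. Thus

$$
v_{kl}(\mathrm i\varepsilon)=v'_{kl}(\mathrm i\varepsilon)\quad\text{and}\quad\alpha_k\alpha_l=\alpha'_k\alpha'_l\qquad\text{for all }k,l.
$$

Imaginary parts give $\Sigma=\Sigma'$, and summing the weights over $l$ gives $\alpha=\alpha'$. Finally, $\mathbb E\,R_j^2=D_{jj}+\sum_k\alpha_k\sigma_{kk}$ for every $j$, so $D=D'$. $\qquad\blacksquare$

### A.2. Hypotheses on one parameter only

*Proof of Corollary 2.2.* The derivation of (3) uses neither (H3) nor (H4). At $c=0$ it reads

$$
\sum_k\alpha_k\,\delta_{D_{11}+\sigma_{kk}}=\sum_k\alpha'_k\,\delta_{D'_{11}+\sigma'_{kk}}.
$$

The left side has $q$ distinct atoms, so the right side does too. Hence $\theta'$ satisfies (H3) and (H4), and Proposition 2.1 applies. $\qquad\blacksquare$

### A.3. Zero-inflated model

*Proof of Proposition 3.1.* Each $Y_{ij}$ has a density, so the events $\{Y^*_{ij}=0\}$ and $\{Z_{ij}=1\}$ agree almost surely. This gives $\kappa_j=\mathbb P(Y^*_{ij}=0)$. The event that $Y_i^*$ has no zero coordinate agrees almost surely with $\{Z_{i1}=\dots=Z_{ip}=0\}$, which has positive probability and is independent of $Y_i$. Conditionally on this event, $Y_i^*$ therefore has the law of $Y_i$, and Proposition 2.1 applies. $\qquad\blacksquare$
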